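# Refutability of Integer Polynomial Constraints by Linearizing One Monomial at a Time Is Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract** Many solvers for non-linear integer arithmetic replace each monomial by a variable and keep adding linear facts about it until a solution or a contradiction appears. We ask which constraints will ever yield a contradiction, when the monomials are fixed and each added fact concerns one monomial and its factors. Although satisfiability is undecidable, this question is decidable. It is coNEXP-complete both for case-splitting clauses and for arbitrary quantifier-free linear facts, and it remains decidable for arbitrary Presburger facts. The reason is that linearization saturates: enlarging the domains beyond an explicit doubly exponential radius refutes no further constraint. It also follows that, once monomials are broken into binary products, tangent-plane and congruence axioms refute everything that facts of this kind can refute. We show that a doubly exponential radius can be necessary, and we give a linear stopping test for domain enlargement.

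**Keywords** Non-linear arithmetic · SAT modulo theories · linearization · refutational completeness · Presburger arithmetic

## 1 Introduction

Termination provers, invariant generators and equivalence checkers all need to solve polynomial constraints over the integers. A successful way of doing so is to hand the work to a solver for linear arithmetic. Borralleras et al. [5] name each monomial by a variable and describe it by case analysis on a factor. Where a factor is unbounded they impose artificial bounds, which are then widened according to unsatisfiable cores. Later work guides the widening by models [4]. Incremental linearization uses tangent planes instead [7], and has recently been extended with secant, gap and modular axioms [8].

Such a loop may run forever. If all domains grow without limit, it finds a solution whenever there is one, so no algorithm can predict whether it will answer "SAT". This paper is about the other answer. In [5], "UNSAT" is reported when a core contains no artificial bound. *For which constraints can this ever happen, and how large must the domains become?*

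To see the basic idea, consider $x\ge 1\wedge x^2=2y^2$. Naming the squares $u$ and $w$ leaves the linear formula $x\ge 1\wedge u=2w$. For $t\ge 1$ the assignment

$$(x,y,u,w)=(t,\;t,\;2t^2,\;t^2)$$

satisfies this formula, although its value for $u$ is wrong. No fixed linear inequality in $x$ and $u$ distinguishes $2t^2$ from $t^2$ when $t$ is large. Hence no finite set of linear facts about the individual squares gives a contradiction. We call such a family of assignments an *escape curve*, and prove that it is the only obstacle.

Our results concern a fixed set of monomials, and axioms that each mention one monomial and its factors. In this setting we:

- give an explicit radius $N(F)$ at which linearization of a constraint $F$ saturates (Theorem 1). For $m$ binary products, $\log N(F)=O(3^m|F|)$.
- prove that tangent-plane axioms for binary products refute whatever any linear axioms refute. Together with congruences, they refute whatever any Presburger axioms refute (Corollary 1). Further axioms about single monomials may therefore speed up a solver, but cannot enlarge this class.
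- show that, for constraints refutable by linear axioms, the worst-case size of a refutation is doubly exponential without auxiliary variables and singly exponential with them (Theorem 2).
- prove that refutability is coNEXP-complete for case splitting and for linear axioms, and decidable for Presburger axioms (Theorem 3).
- give a domain enlargement loop that always stops, either with a refutation by case splitting or with a certificate that none exists (Theorem 4).

To our knowledge, the constraints refutable by these methods have not been characterized before. The papers [4,5,7,8] establish soundness and evaluate strength experimentally. Over the reals, a linearization calculus is known to be δ-complete on bounded instances [6]. The closest results in spirit concern weak theories. Jeřábek [12] decides which Diophantine equations Robinson's arithmetic proves unsolvable, and Kincaid et al. [13] design a weak theory of non-linear arithmetic with a decision procedure.

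Our proof alternates between fixing small variables and bounding the resulting polyhedron. This pattern goes back to the procedure of Givan et al. [11] for inequalities $x\le yz$. Here we must also control the relative growth and the residues of the variables that are not fixed. Our hardness result is a short reduction from a theorem of Barros et al. [3], and the Presburger case uses a theorem of Ax [1,2].

Section 2 defines axioms and refutations. Section 3 introduces escape curves, and Section 4 proves saturation. Sections 5 and 6 treat the size of refutations and the complexity of deciding their existence. Section 7 applies the results to domain enlargement, and Section 8 concludes.

## 2 Constraints, Axioms and Refutations

All variables range over $\mathbb Z$. A *linear formula* is a boolean combination of atoms $h\cdot x\ge h_0$ with integer coefficients written in binary. Other comparisons are abbreviations. A *Presburger formula* may also use quantifiers and congruences modulo constants. We work with the pure non-linear constraints of [5].

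**Definition 1 (Constraint)** A *constraint* is a formula

$$F\;=\;L\wedge\bigwedge_{i=1}^m y_i=M_i ,$$

where $L$ is linear and $M_i$ is a product of $d_i\ge2$ variables other than $y_i$. These variables, counted with multiplicity, are the *factors* of $M_i$. We write $n$ for the number of variables and $|F|$ for the length of $F$, with monomials written out as products.

**Definition 2 (Axiom, refutation)** An *axiom* for an equation $y=M$ is a Presburger formula that is true whenever $y=M$ and whose free variables are among $y$ and the factors of $M$. A *refutation* of $F$ is a finite set of axioms for its equations whose conjunction with $L$ is unsatisfiable. We call $F$ *Presburger-refutable* if it has a refutation, and *linearly refutable* if it has one consisting of linear formulas.

Solvers also use facts relating several products, such as monotonicity. A scheme with finitely many instances over the given monomials is covered by adding those instances to $L$. Infinite families of facts relating several equations are outside our setting.

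### 2.1 Case Clauses

A constraint is in *split form* if each equation is written as $y=v^pw$, where $p\ge1$ and possibly $w=v$. We call $v$ its *split variable*. The first three linearization rules of [5] amount to bringing a constraint into this form, by naming intermediate monomials, and then adding *case clauses*

$$v=\alpha\;\to\;y=\alpha^p w .$$

Let $C_N$ be the conjunction of these clauses over all equations and all integers $\alpha\in[-N,N]$. We call $F$ *case-refutable* if it has a refutation consisting of case clauses. The case clauses of a core without artificial bounds form such a refutation.

### 2.2 Growth, Tangent and Congruence Axioms

**Definition 3 (Growth axiom)** For $N\ge1$, the *growth axiom of radius $N$* for $y=M$ states:

- (a) if some factor is $0$, or at most one factor lies outside $[-N,N]$, then $y=M$;
- (b) otherwise, $y$ has the sign of $M$ and $|y|>N|v|$ for every factor $v$.

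Case analysis on signs and small values makes this a linear formula. It is true when $y=M$, because in case (b) the product of all factors but one exceeds $N$ in absolute value.

We write $G_N$ for the conjunction of the growth axioms of all equations. We write $\mathit{Mod}_k$ for the conjunction of the *congruence axioms* $y_i\equiv M_i \pmod k$, which are Presburger formulas by case analysis on residues.

For a binary product $y=vw$, the *tangent axiom* at $(\alpha,\beta)\in\mathbb Z^2$ states that $y-\beta v-\alpha w+\alpha\beta$ has the same sign (negative, zero or positive) as $(v-\alpha)(w-\beta)$ [7]. This is again a linear formula.

**Lemma 1** *For $y=vw$, the tangent axioms at the points $(\alpha,0)$ and $(0,\alpha)$ with $|\alpha|\le N$ imply the growth axiom of radius $N$.*

*Proof* If $v=\alpha\in[-N,N]$, the axiom at $(\alpha,0)$ gives $y=\alpha w$. The case $|w|\le N$ is symmetric. Otherwise let $s=\operatorname{sgn}(vw)$ and $\alpha=N\operatorname{sgn}v$. The axiom at $(\alpha,0)$ gives $s(y-\alpha w)>0$, that is, $sy>N|w|$. Symmetrically, $sy>N|v|$. □

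## 3 Escape Curves

A *curve* is a vector $c\in\mathbb Z[t]^n$, with one component $c_v$ for each variable $v$. The parameter $t$ takes integer values. All constant polynomials, including zero, have degree $0$.

**Definition 4 (Escape curve, escape ray)** Let $c$ be a curve such that $c(t)$ satisfies $L$ for all large $t$. An equation $y=M$ is

- *exact* on $c$ if $c_y=M(c)$;
- *dominant* on $c$ if $c_y$ and $M(c)$ have leading coefficients of the same sign, and both have larger degree than $c_v$ for every factor $v$.

We call $c$ an *escape curve* if every equation is exact or dominant. For $F$ in split form, we call $c$ an *escape ray* if $c=a+tg$ and every equation $y=v^pw$ with $g_v=0$ is exact.

A solution of $F$ gives a constant escape curve and a constant escape ray.

**Lemma 2**

1. *An escape ray satisfies any given case clause for all large $t$.*
2. *An escape curve satisfies any given linear axiom for all large $t$.*
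3. *For every finite set $A$ of axioms there is $k\ge 1$ such that every escape curve $c$ with $c(0)\models \mathit{Mod}_k$ satisfies $A$ at all large multiples of $k$.*

*Proof* For (1), either the equation is exact, or $g_v\neq0$ and the premise $v=\alpha$ is eventually false.

For (2), take an axiom for $y=M$, and let $c'$ be $c$ with $c_y$ replaced by $M(c)$. The axiom holds at every $c'(t)$. If the equation is exact then $c'=c$, so assume it is dominant. An inequality in which $y$ has coefficient zero has the same truth value at $c(t)$ and $c'(t)$. In any other inequality the term in $y$ has the highest degree on both curves, and has the same sign for large $t$. So all atoms eventually agree on $c$ and $c'$.

For (3), eliminate quantifiers, so that each axiom becomes a boolean combination of inequalities and congruences. Let $k$ be a common multiple of all moduli. Inequalities are handled as in (2). If $k\mid t$, then $c(t)\equiv c(0)$ and hence $c_y(t)\equiv M(c(t))\pmod k$. So the congruences also agree on $c(t)$ and $c'(t)$. □

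The following unsatisfiable constraints separate the notions of Section 2.

*Example 1* The constraint $y=x^2\wedge y<0$ is refuted by the linear axiom $y\ge0$. It is not case-refutable, because of the escape ray $(x,y)=(t,-1)$.

*Example 2* The constraint $y=x^2\wedge y=4z+2$ is refuted by $\mathit{Mod}_4$. It is not linearly refutable, because of the escape curve $(x,y,z)=(t,4t^2+2,t^2)$.

*Example 3* The constraint $u=x^2\wedge w=y^2\wedge u=2w\wedge x\ge1$ is not Presburger-refutable. The curve of Section 1 has $c(0)=0$, which satisfies every $\mathit{Mod}_k$.

## 4 From Finite Domains to Escape Curves

We now prove the converse of Lemma 2. Define

$$W(L)=\prod_{\text{atoms }h\cdot x\ge h_0\text{ of }L}\bigl(\|h\|_1+|h_0|+1\bigr),\qquad \kappa=\prod_{i=1}^m(2d_i-1),$$

$$N(F)=\bigl((n+2)\,W(L)\bigr)^{\kappa}.$$

Since $\log W(L)=O(|F|)$, we have $\log N(F)=O(\kappa|F|)$. Always $\kappa\le 2^{O(|F|)}$, and $\kappa=3^m$ for binary products.

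### 4.1 Curves in a Polyhedron

The *weight* of a system of integer inequalities $h\cdot x\ge h_0$ and equations $h\cdot x=h_0$ is the product of the numbers $\max(1,\|h\|_1+|h_0|)$ over its rows. It bounds the absolute value of every minor of the augmented matrix. A system is *signed* if it contains $v\ge0$ or $v\le0$ for every variable $v$.

**Lemma 3** *Let $P\subseteq\mathbb R^n$ be defined by a signed system of weight at most $D$, and let $a\in P\cap\mathbb Z^n$. Then*

$$a=q+\sum_{i=1}^r\lambda_ig_i,\qquad 0\le r\le n,\quad \lambda_1\ge\dots\ge\lambda_r>0, \tag{1}$$

*where $q\in P$, the $g_i$ are integer vectors in the recession cone of $P$, and $\|q\|_\infty,\|g_i\|_\infty\le D$. The curve $c(t)=a+\sum_i t^{\,r+1-i}g_i$ lies in $P$ for $t\ge0$, and for all variables $v,y$:*

1. *if $a_v\ne0$, the leading coefficient of $c_v$ has the sign of $a_v$;*
2. *if $|a_v|>D$, then $c_v$ is not constant;*
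3. *if $a_v\neq0$ and $|a_y|>(n+1)D|a_v|$, then $\deg c_y>\deg c_v$.*

*Proof* The decomposition is standard [15]. As $P$ lies in an orthant, it is the sum of the convex hull of its vertices and the cone generated by its extreme rays. By Cramer's rule, vertex coordinates are quotients of minors, and each extreme ray is spanned by a vector of signed minors. Carathéodory's theorem gives $r\le n$.

The vectors $a,q,g_1,\dots,g_r$ lie in one orthant. This gives claim 1, and also

$$|a_v|=|q_v|+\sum_i\lambda_i|g_{i,v}|,$$

from which claim 2 follows.

In claim 3, $c_y$ is not constant by claim 2, so we may assume that $c_v$ is not constant either. Let $i$ be the first index with $g_{i,v}\ne0$. Then $\lambda_i\le|a_v|$. If $\deg c_y\le\deg c_v$, then $g_{j,y}=0$ for all $j<i$. Hence

$$|a_y|\le D+nD\lambda_i\le(n+1)D|a_v|,$$

contrary to the assumption. □

### 4.2 Saturation

Lemma 3 turns a large ratio at one point into a difference of degrees. To use it, we first make the equations with small factors part of the polyhedron.

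**Lemma 4** *Let $N=N(F)$.*

1. *For every solution $a$ of $L\wedge G_N$ there is an escape curve $c$ with $c(0)=a$.*
2. *If $F$ is in split form, then for every solution $a$ of $L\wedge C_N$ there is an escape ray $a+tg$ such that $g_v\ne0$ whenever $|a_v|>N$.*

*Proof* (1) We maintain a signed system $S$ satisfied by $a$, a set of *frozen* equations, and an integer $R$ with

$$(n+2)\cdot\operatorname{weight}(S)\le R. \tag{2}$$

Initially no equation is frozen and $R=(n+2)W(L)$. For each atom $h\cdot x\ge h_0$ of $L$, the system $S$ contains whichever of $h\cdot x\ge h_0$ and $h\cdot x\le h_0-1$ holds at $a$. It also contains a sign constraint true at $a$ for each variable. Thus (2) holds, and every integer solution of $S$ satisfies $L$.

Freezing an equation of degree $d$ will replace $R$ by $R^{2d-1}$. Each equation is frozen at most once, so $R\le N$ throughout.

Suppose that an unfrozen equation $y=M$ of degree $d$ has, at $a$, a zero factor or at most one factor of absolute value at least $R$. Then $a_y=M(a)$ by Definition 3(a). We freeze this equation as follows.

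- If a factor $v$ has $a_v=0$, add the rows $v=0$ and $y=0$ to $S$.
- Otherwise write $M=v_1\cdots v_{d-1}w$ with all $|a_{v_j}|<R$. Add the rows $v_j=a_{v_j}$ and $y=a_{v_1}\cdots a_{v_{d-1}}w$.

The new rows hold at $a$ and imply $y=M$. They multiply the weight by at most

$$R^{d-1}\bigl(1+(R-1)^{d-1}\bigr)\le R^{2d-2},$$

so (2) is preserved when $R$ is updated.

When no further equation can be frozen, apply Lemma 3 to $S$ and $a$, with $D=\operatorname{weight}(S)$. The resulting curve satisfies $L$ for $t\ge 0$, and all frozen equations are exact on it.

Let $y=M$ be unfrozen. At $a$, no factor is zero and at least two have absolute value at least $R>D$. So no factor is the zero polynomial on $c$, and at least two are non-constant. Therefore $\deg M(c)>\deg c_v$ for every factor $v$.

Whichever case of Definition 3 applies, $a_y$ has the sign of $M(a)$, and for every factor $v$

$$|a_y|\ge R|a_v|>(n+1)D|a_v| .$$

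By Lemma 3, $\deg c_y>\deg c_v$, and the leading coefficients of $c_y$ and $M(c)$ have the same sign. So the equation is dominant.

(2) Run the same construction, but freeze $y=v^pw$ only when $|a_v|<R$. In that case $C_N$ gives $a_y=a_v^pa_w$, and we add the rows $v=a_v$ and $y=a_v^pw$. They multiply the weight by at most $R^{p+1}\le R^{2d-2}$, where $d=p+1$.

At the end put $g=\sum_i g_i$. The ray $a+tg$ satisfies $S$ for $t\ge0$, so it satisfies $L$ and the frozen equations are exact. Since the $g_i$ lie in one orthant, Lemma 3 gives $g_v\neq0$ whenever $|a_v|\ge R$. This covers the split variables of the unfrozen equations and all variables with $|a_v|>N$. □

**Theorem 1 (Saturation)** *Let $F$ be a constraint and $N=N(F)$.*

1. *For $F$ in split form, the following are equivalent: $F$ is case-refutable; $F$ has no escape ray; $L\wedge C_N$ is unsatisfiable.*
2. *The following are equivalent: $F$ is linearly refutable; $F$ has no escape curve; $L\wedge G_N$ is unsatisfiable.*
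3. *$F$ is Presburger-refutable if and only if $L\wedge G_N\wedge \mathit{Mod}_k$ is unsatisfiable for some $k\ge1$.*

*Proof* In (1) and (2), the first condition implies the second by Lemma 2, and the second implies the third by Lemma 4. The third exhibits a refutation.

In (3), the "if" direction is immediate. Conversely, let $A$ be a refutation and choose $k$ by Lemma 2(3). Suppose $a$ satisfies $L\wedge G_N\wedge \mathit{Mod}_k$. Lemma 4 gives an escape curve with $c(0)=a$. This curve satisfies $L\wedge A$ at large multiples of $k$, a contradiction. □

### 4.3 Tangent Axioms Suffice

A *binary decomposition* of $F$ is obtained by repeatedly replacing an equation $y=vM'$ of degree at least three by $y=vu\wedge u=M'$, with $u$ fresh, until all products are binary.

**Corollary 1** *Let $F'$ be a binary decomposition of $F$. If $F$ is linearly refutable, then $F'$ has a refutation by tangent axioms. If $F$ is Presburger-refutable, then $F'$ has a refutation by tangent and congruence axioms. In both cases, tangent points on the coordinate axes within distance $N(F')$ of the origin suffice.*

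*Proof* We first show that an escape curve of $F'$ restricts to one of $F$. It is enough to consider one replacement. Let $y=vu$ and $u=M'$ each be exact or dominant on $c$. If both are exact, so is $y=vM'$. If $c_v=0$, then $y=vu$ cannot be dominant, so $c_y=0$ and $y=vM'$ is again exact.

In the remaining cases $c_v\ne0$ and one of the two equations is dominant. Then $c_u$ and $M'(c)$ are non-constant and have the same leading sign. Both have degree at least $e$, the largest degree of a factor of $M'$. If $u=M'$ is dominant, both degrees exceed $e$. If $y=vu$ is dominant, $c_v$ is non-constant. Either way, $c_vc_u$ and $c_vM'(c)$ have degree greater than $\max(e,\deg c_v)$.

Finally, $c_y$ either equals $c_vc_u$, or has its leading sign and degree greater than $\max(\deg c_u,\deg c_v)$. So $y=vM'$ is dominant.

Now suppose that $a$ satisfies $L$ and the stated tangent axioms. By Lemmas 1 and 4, $a$ is the point $c(0)$ of an escape curve of $F'$, which restricts to one of $F$. By Lemma 2(2), $F$ is then not linearly refutable. For the second claim, choose $k$ by Lemma 2(3) for a refutation of $F$. The formula $\mathit{Mod}_k$ for $F'$ implies $\mathit{Mod}_k$ for $F$, so no such $a$ satisfies it. □

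## 5 The Size of Refutations

Written as linear formulas, $C_{N(F)}$ and $G_{N(F)}$ have size at most doubly exponential in $|F|$. The digit expansion used for large domains in [5, Section 4.2] saves one exponential. Call an axiom *existential* if it has the form $\exists z\,\psi$, with $z$ a tuple and $\psi$ linear. A solver treats $z$ as fresh variables.

**Lemma 5** *$C_N$ and $G_N$ are equivalent to conjunctions of existential axioms that can be computed in time polynomial in $|F|$ and $\log N$.*

*Proof* Let $|v|\le N$ and let $z$ be any variable. Write $v+N=\sum_j2^j\beta_j$ with $O(\log 2N)$ fresh variables $\beta_j\in\{0,1\}$. Introduce $z_j$ with $\beta_j=0\to z_j=0$ and $\beta_j=1\to z_j=z$. Then $vz=\sum_j2^jz_j-Nz$.

Repeating this $d-1$ times computes a monomial of degree $d$ in which all factors except a designated one lie in $[-N,N]$. This handles $C_N$. It also handles Definition 3(a), by a disjunction over the designated factor and the cases of a zero factor. The sign of $M$ in Definition 3(b) is computed by a chain of $d$ fresh variables. □

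**Theorem 2** *Every linearly refutable constraint has a refutation by existential axioms of total size polynomial in $\kappa|F|$. On the other hand, for every $\ell\ge1$ there is a case-refutable constraint of size $O(\ell\log 2\ell)$, with $\ell+2$ squarings, such that for $B=2^{2^\ell}$:*

1. *neither $C_N$ nor $G_N$ refutes it when $N<B$;*
2. *every refutation by linear axioms contains at least $B/4$ distinct atoms;*
3. *every refutation by existential axioms has size $\Omega(2^\ell)$.*

*Proof* The upper bound follows from Theorem 1 and Lemma 5. For the lower bounds, take the equations $b_{i+1}=b_i^2$ for $0\le i<\ell$, $u=x^2$ and $u'=x'^2$, with linear part

$$b_0=2\;\wedge\;1\le x\le b_\ell\;\wedge\;x'=x+1\;\wedge\;u'\ne u+2x+1 .$$

This constraint is refuted by $C_{B+1}$. Given any refutation, let $\varphi(x,u)$ be the conjunction of its axioms for $u=x^2$. Then

$$\text{for }1\le x\le B,\qquad \varphi(x,u)\iff u=x^2. \tag{3}$$

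Indeed, a counterexample to (3), with all other variables given their intended values, would satisfy the linear part and all the axioms.

For claim 1, note that when $N<B$ the point $(x,u)=(B,B^2+1)$ satisfies the case clauses and the growth axiom of radius $N$ for $u=x^2$. This violates (3).

For claim 2, by (3), each $x\in[1,B]$ needs an atom that distinguishes $(x,x^2)$ from $(x,x^2+1)$. Such an atom reads $u\ge f(x)$ or $u\le f(x)$ with $f$ affine, and it serves $x$ only if $0\le f(x)-x^2\le1$. Write $f(x)-x^2=\gamma-(x-\mu)^2$. Then $|x-\mu|$ is confined to an interval of length at most $1$. So each atom serves at most four integers.

For claim 3, let the refutation have size $s$, and write $\varphi=\exists z\,\psi$, where $\psi$ has $n'=O(s)$ variables. Take a solution $a$ of $\psi$ with $(x,u)=(B,B^2)$. As in Lemma 4, the atoms of $\psi$ give a signed system of weight $D\le2^{O(s)}$ that holds at $a$ and whose integer solutions satisfy $\psi$.

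Suppose $B>(2n'+1)D$. Then the decomposition (1) has an index $i$ with $g_{i,x}>0$ and $\lambda_i\ge2$. The points $a$, $a-g_i$ and $a-2g_i$ all satisfy $\psi$, and have distinct $x$-coordinates in $[1,B]$. By (3) they project to three collinear points on a parabola, which is impossible. Hence $B\le2^{O(s)}$. □

## 6 Deciding Refutability

We use two results from the literature. A *divisibility system* is a conjunction of linear inequalities, linear equations, and atoms $f\mid g$ with $f,g$ affine integer terms.

- **(A)** Satisfiability of divisibility systems is NEXP-hard [3, Theorem 1.1 and Corollary 2.3]. There is a polynomial $\pi$ such that every satisfiable system of size $s$ has a solution with absolute values at most $2^{2^{\pi(s)}}$ [14].
- **(B)** It is decidable whether a system of polynomial equations with integer coefficients is solvable modulo every positive integer [1,2]. See [9] for a more general result.

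**Theorem 3**

1. *Case-refutability of constraints in split form and linear refutability of constraints are coNEXP-complete. Hardness holds already for binary products.*
2. *Both problems are in coNP for a fixed number of monomials, and for $O(\log|F|)$ binary products.*
3. *Presburger-refutability is decidable and coNEXP-hard.*

*Proof* By Theorem 1 and Lemma 5, the complement of each problem in (1) reduces to satisfiability of a linear formula computable in time polynomial in $\kappa|F|$. Linear satisfiability is in NP [15]. This gives the upper bound in (1). It also gives (2), where $\kappa$ is polynomial in $|F|$.

For hardness, take a divisibility system of size $s$. Replace each atom $f\mid g$ by $v=f\wedge y=g\wedge y=vq$, with $v,y,q$ fresh. In a solution we may choose $|q|\le|y|$. So by (A) we can compute $\ell$, polynomial in $s$, such that if there is a solution, there is one bounded by $B=2^{2^\ell}$.

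Add $b_0=2$, the equations $b_{i+1}=b_i^2$ for $i<\ell$, and the bounds $-b_\ell\le x\le b_\ell$ for every other variable $x$. The resulting constraint $F$ is equisatisfiable with the system. In a solution of $L\wedge C_B$, induction gives $b_i=2^{2^i}$. All split variables then lie in $[-B,B]$, so this assignment solves $F$. Thus $F$ is case-refutable if it is unsatisfiable, and has no refutation of any kind otherwise. This proves all three hardness claims.

It remains to decide Presburger-refutability. By [10], applied in each orthant, we can write the solution set of $L\wedge G_{N(F)}$ effectively as a finite union of sets

$$X_j=\{a_j+T_j\lambda:\lambda\in\mathbb N^{r_j}\}$$

with integer vectors $a_j$ and integer matrices $T_j$. By Theorem 1(3), $F$ has no refutation if and only if, for every $k$, some $X_j$ contains a solution of $\mathit{Mod}_k$.

If this holds, one index $j$ works for infinitely many of the moduli $1!,2!,3!,\dots$, and hence for all $k$. For a fixed $j$, substitute $a_j+T_j\lambda$ into the equations $y_i=M_i$. The condition then says that the resulting system in $\lambda$ is solvable modulo every $k$. This is decidable by (B). □

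## 7 Application to Domain Enlargement

A constraint may be case-refutable while the core-guided loop of [5] never refutes it, even if all cores are minimal.

*Example 4* Add to Example 3 the conjuncts

$$s=z^2\;\wedge\;z+z'=4\;\wedge\;z=z'\;\wedge\;s=5,$$

and start with the artificial domain $[0,1]$ for $x$, $y$ and $z$. The single clause $z=2\to s=4$ is a refutation. However, in every round the part coming from Example 3 is unsatisfiable within its bounds, so it contains a minimal core. That core must include an artificial bound on $x$ or $y$. If the linear solver always returns such a core, the domain of $z$ never grows and the loop runs forever.

We now give a loop that avoids this problem and also detects when no refutation by case clauses exists. Let $F$ be in split form. Each split variable $v$ has a finite interval $I_v$ containing $0$, and $C_I$ denotes the case clauses for these intervals.

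Define a linear formula $E_I$ over the variables $x$ of $F$ and a fresh copy $g$ of them. First replace each atom $h\cdot x\ge h_0$ of $L$ by

$$h\cdot g>0\;\vee\;(h\cdot g=0\wedge h\cdot x\ge h_0),$$

which is its eventual truth value along $x+tg$. Then, for each equation $y=v^pw$ and each $\alpha\in I_v$, add

$$g_v=0\to v\in I_v,\qquad (g_v=0\wedge v=\alpha)\to(y=\alpha^pw\wedge g_y=\alpha^pg_w).$$

The solutions of $E_I$ are exactly the escape rays whose constant split variables lie in their intervals. Its size is linear in that of $L\wedge C_I$. The loop repeats three steps:

1. If $L\wedge C_I$ is unsatisfiable, answer "refuted".
2. If $E_I$ is satisfiable, answer "not case-refutable" and return the ray.
3. Take any solution of $L\wedge C_I$, and move every bound it violates outwards by at least one.

**Theorem 4** *For every constraint in split form and all choices in step 3, the loop stops with a correct answer. If each bound moved in step 3 goes from absolute value $j$ to at least $2j+1$, then step 3 is executed $O(m\kappa|F|)$ times.*

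*Proof* Correctness follows from Lemma 2(1). Let $N=N(F)$, and let $a$ be the solution chosen in step 3. We claim that some split variable has $|a_v|\le N$ and $a_v\notin I_v$.

Otherwise $a$ satisfies $C_N$. Lemma 4(2) then gives an escape ray through $a$ whose constant split variables lie in $[-N,N]$, and hence in their intervals. This ray satisfies $E_I$, so the loop would have stopped at step 2.

Thus each execution of step 3 moves a bound of absolute value less than $N$. There are at most $2m$ bounds. Each can be moved in this way at most $N$ times, or $O(\log N)$ times with doubling. □

On a case-refutable input, step 2 never succeeds. Hence the model-guided loop of [4], when it keeps all case clauses and relaxes every violated bound, refutes exactly the case-refutable constraints. If step 2 succeeds, the constraint may still be satisfiable. A solver can go on looking for solutions, but an "UNSAT" answer will require more than case clauses.

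## 8 Conclusions

We have determined what linearization can refute over the integers when each axiom concerns one of a fixed set of monomials. The refutable constraints form a decidable set, a doubly exponential radius is sufficient and sometimes necessary, and tangent and congruence axioms already reach the limit of the approach. To refute Example 3, a solver must reason about several products together.

The exact complexity of Presburger-refutability remains open. We also do not know whether refutability stays decidable when an axiom may concern two equations. Finally, the stopping test of Section 7 has not been implemented, and it would be useful to measure how often it succeeds at small radius on benchmark problems.
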